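# Convergence rates of the random scan Gibbs sampler across Dobrushin's threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the Wasserstein convergence rate of the random scan Gibbs sampler on $N$ coordinates when the norm $r$ of an interdependence matrix may reach or slightly exceed $1$. Under a nonlinear form of Dobrushin's inequality and a local $\chi^2$ bound on the conditional distributions, the rate is optimal up to constants, one of which lies in an exponent when $r>1$. Both assumptions hold for every Hamiltonian with bounded mixed second differences, with the matrix formed from these differences. In that case $r\le 1+O(N^{-1/2})$ gives mixing time $O(N^{3/2})$. For the discrete metric and uniformly overlapping conditional distributions, we obtain the optimal bound $O(N^2)$ when Dobrushin's own matrix has spectral radius at most $1+O(1/N)$.

## 1 Introduction

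Consider a probability measure on a product space $E^N$, $N\ge2$, of the form
$$\mu(dx)\propto e^{-V(x^1,\dots,x^N)}\,\pi(dx^1)\cdots\pi(dx^N),$$
with $\pi$ a $\sigma$-finite measure on $E$. Write $\mu_i(dx^i|x)\propto e^{-V(x)}\pi(dx^i)$ for the law of the $i$-th coordinate given the others. One step of the random scan Gibbs sampler selects $i$ uniformly and replaces $x^i$ by a sample from $\mu_i(\cdot|x)$. Its transition kernel $P$ is reversible with respect to $\mu$.

Following work with Wu on the systematic scan [18], Wang [17] proved that $\nu P^m$ approaches $\mu$ in the Wasserstein metric like $(1-(1-r)/N)^m$. Here $r<1$ is the largest row sum or the largest column sum of Dobrushin's interdependence matrix [7]. For finite $E$, other matrix norms are treated by Hayes [11] and by Dyer, Goldberg and Jerrum [8]. All these estimates degenerate as $r\uparrow1$.

Several results reach a threshold. If the column sums are at most one, the Hamming distance between coupled chains is a supermartingale, and a lower bound on its fluctuations gives polynomial mixing [3, 4]. For the Curie–Weiss model, Levin, Luczak and Peres [13] found the critical mixing time $N^{3/2}$, and Ding, Lubetzky and Peres [6] described the whole transition. Their proofs use the one-dimensional magnetization chain. Chen, Chen, Yin and Zhang [5] proved the bound $O(N^{3/2}\log N)$ for Ising models with a positive semidefinite interaction matrix of norm one.

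Our aim is to continue Wang's estimate through $r=1$ for general spin spaces and interactions. We assume that Dobrushin's inequality improves by a factor $1-\kappa(s\wedge1)^k$ when its right-hand side equals $s$, and that nearby conditional distributions are close in $\chi^2$. For $r\le1+\kappa/2$ we then determine the worst possible convergence rate, up to constants (including one in the exponent when $r>1$). It has order $N^{-1-k/(k+2)}$ in a window of width $N^{-k/(k+2)}$ around $r=1$. With the matrix of mixed second differences of $V$, both assumptions hold automatically for $k=2$. Thus the three regimes of [6] give upper bounds for all such systems, including those with many-body interactions and arbitrary external fields. A second theorem, for metrics comparable to the discrete one, needs only Dobrushin's original matrix and a uniform overlap of the conditional distributions.

The main step of the proof modifies the coupling of [17]. When the two conditional distributions are close, the second chain occasionally copies the new value of the first. This restores strict contraction but changes the law of the second chain, and we bound the change in relative entropy. The method is a form of coupling by change of measure [1, 2], and its combination with a Harris argument follows [10]. What gives the sharp exponents here is that copying is needed only where the nonlinear gain is small, and there it costs little entropy.

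Section 2 states the results, and Section 3 contains the proofs.

## 2 Main results

We work in the setting of [17]. The space $E$ is Polish, $d$ is a lower semi-continuous metric on $E$, and $E^N$ carries the metric $d_{l_1}(x,y)=\sum_i d(x^i,y^i)$. The corresponding $L^1$-Wasserstein distances are $W_{1,d}$ and $W_{1,d_{l_1}}$. The measure $\mu$, its conditional distributions and all initial distributions are assumed to have finite first moments. Dobrushin's matrix $C=(c_{ij})$ is given by
$$c_{ij}=\sup\frac{W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},$$
where $x,y$ range over pairs differing only at $j$. We assume its entries are finite, so that
$$W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))\le\sum_j c_{ij}\,d(x^j,y^j).\tag{2.1}$$

For $u\in\mathbb R^N$ let $|u|_q=(N^{-1}\sum_i|u_i|^q)^{1/q}$ and $|u|_\infty=\max_i|u_i|$, and let $\|\cdot\|_q$ be the associated operator norm. For $1\le q\le\infty$ put
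$$\mathcal W_q(\nu_1,\nu_2)=\inf\big|\big(\mathbb E\,d(X^i,Y^i)\big)_{i\le N}\big|_q,$$
the infimum being over couplings $(X,Y)$ of $(\nu_1,\nu_2)$. If $\delta_i(f)$ is the Lipschitz constant of $f$ in its $i$-th variable and $1/q+1/q'=1$, then
$$W_{1,d_{l_1}}\le N\,\mathcal W_q,\qquad |\nu_1f-\nu_2f|\le N\,|(\delta_i(f))_i|_{q'}\,\mathcal W_q(\nu_1,\nu_2).\tag{2.2}$$

The conditions of [17] are (H1) $\|C\|_\infty<1$ and (H2) $\|C\|_1<1$. The two theorems there follow from (2.2) and the cases $q=\infty$ and $q=1$ of
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le\Big(1-\frac{1-r}{N}\Big)^m\mathcal W_q(\nu_1,\nu_2),\tag{2.3}$$
with $r=\|C\|_q$.

To go further, fix $k\in(0,\infty]$, $\kappa\in(0,1)$, $K\ge1$ and a matrix $A=(a_{ij})$ with nonnegative entries. Write
$$\theta=1/k,\qquad s_i=s_i(x,y)=\sum_j a_{ij}\,d(x^j,y^j).$$
We consider the following conditions, for all $i,x,y$:
$$W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))\le s_i\big(1-\kappa(s_i\wedge1)^k\big),\tag{H3}$$
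$$\chi^2\big(\mu_i(\cdot|x)\,\big|\,\mu_i(\cdot|y)\big)\le Ks_i^2\quad\text{whenever }s_i\le1.\tag{H4}$$
Here $\chi^2(\nu|\nu')=\int(d\nu/d\nu'-1)^2d\nu'$ if $\nu\ll\nu'$, and it is infinite otherwise.

For $k=\infty$ we set $\theta=0$ and $(s\wedge1)^k=1_{\{s\ge1\}}$. In that case (H3) with $A=C$ is already implied by (2.1) if $d\le1-\kappa$. Nonlinear versions of Dobrushin's comparison argument are discussed in [14].

Total variation is normalized to be at most $1$, and $t_{\rm mix}$ is the first $m$ with $\sup_x\|P^m(x,\cdot)-\mu\|_{TV}\le1/4$.

**Theorem 2.1. (Convergence Rate 1)** *Assume (H3), (H4) and $\|A\|_q\le r\le1+\kappa/2$ for some $q\in[1,\infty]$. There are constants $L_0,L,c>0$, depending only on $k,\kappa,K$, such that the following hold with*
$$\varepsilon=|1-r|+N^{-\frac1{1+2\theta}},\qquad \gamma=\frac{\varepsilon}{N}\,e^{-L_0N(r-1)_+^{1+2\theta}},\qquad \beta_m=\Big(\frac N{N+m}+(r-1)_+\Big)^{\theta}.$$

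*(a) For all initial distributions $\nu_1,\nu_2$ and all $m\ge0$,*
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le L\beta_m e^{-c\gamma m}\big(\|\nu_1-\nu_2\|_{TV}+\mathcal W_q(\nu_1,\nu_2)\big).$$

*(b) Consequently, for every initial distribution $\nu$ and all $m\ge0$,*
$$W_{1,d_{l_1}}(\nu P^m,\mu)\le LN\beta_m e^{-c\gamma m}\big(1+\mathcal W_q(\nu,\mu)\big).$$

*(c) If $d\le D$, then $t_{\rm mix}\le L'\gamma^{-1}\log(2N\varepsilon^{1+2\theta})$, where $L'$ depends only on $k,\kappa,K,D$.*

The next theorem uses neither (H3) nor (H4), and it replaces the norm by the spectral radius.

**Theorem 2.2. (Convergence Rate 2)** *Suppose that $d$ takes its values in $\{0\}\cup[1,D]$, and that for some $b>0$,*
$$\|\mu_i(\cdot|x)-\mu_i(\cdot|y)\|_{TV}\le1-b\quad\text{for all }i,x,y.\tag{H5}$$
*Let $\rho$ be the spectral radius of $C$, and put*
$$T_0=\frac{4DN^2}{b}\exp\Big\{\frac{4DN(\rho-1)_+}{b}\Big\}.$$

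*(a) For all initial distributions $\nu_1,\nu_2$ and all $m\ge0$,*
$$\|\nu_1P^m-\nu_2P^m\|_{TV}\le e^{1-m/(3T_0)}.$$

*(b) Consequently, for every initial distribution $\nu$ and all $m\ge0$,*
$$W_{1,d_{l_1}}(\nu P^m,\mu)\le DN\,e^{1-m/(3T_0)}.$$

We give two classes of measures covered by Theorem 2.1. For the first, let $V$ be real-valued. Set $a_{ii}=0$ and, for $i\ne j$,
$$a_{ij}=\tfrac14\sup_{x,\xi,\eta}\big|V(x)-V(x^{i\leftarrow\xi})-V(x^{j\leftarrow\eta})+V(x^{i\leftarrow\xi,\,j\leftarrow\eta})\big|,\tag{2.4}$$
where the superscripts indicate replaced coordinates. For an Ising model with couplings $J_{ij}$ and any external fields, $a_{ij}=|J_{ij}|$. If $V=\sum_B\Phi_B$, with $\Phi_B$ depending only on the coordinates in $B$, then $\sum_ja_{ij}\le\sum_{B\ni i}(|B|-1)\|\Phi_B\|_\infty$. This is the quantity in Simon's form of Dobrushin's condition [15].

**Corollary 2.3.** *Let $d$ be the discrete metric and suppose the entries (2.4) are finite. Then (H3) and (H4) hold with $k=2$, $\kappa=1/5$ and $K=14$. If the largest eigenvalue of $A$ is at most $r\le11/10$, Theorem 2.1 therefore applies with $q=2$ and universal constants. In particular,*
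$$t_{\rm mix}\le L\times\begin{cases}\dfrac{N}{1-r}\log\big(2N(1-r)^2\big), & r\le1-N^{-1/2},\\[2mm] N^{3/2}, & |r-1|\le N^{-1/2},\\[1mm] \dfrac{N}{r-1}\,e^{LN(r-1)^2}, & r\ge1+N^{-1/2}.\end{cases}$$

**Corollary 2.4.** *Let $E\subset\mathbb R$ be closed, with the usual distance, and let*
$$V(x)=-\sum_{i<j}J_{ij}x^ix^j-\sum_ih_ix^i,$$
*where $J$ is symmetric with zero diagonal. Suppose that $\varphi(h)=\log\int e^{h\xi}\pi(d\xi)$ is finite and satisfies*
$$\varphi''(h)\le\sigma^2\big(1-\kappa_0(|h|\wedge1)^k\big),\qquad h\in\mathbb R,$$
*for some $\sigma>0$, $\kappa_0\in(0,1]$ and $k<\infty$. Then (H3) and (H4) hold with $a_{ij}=\sigma^2|J_{ij}|$, and with $\kappa,K$ depending only on $\sigma,\kappa_0,k$.*

The following examples show that the rates are sharp.

**Proposition 2.5.** *Let $k\in(0,\infty]$ and $K=6$. Take $\kappa=1/(k+1)$, or $\kappa=1/2$ if $k=\infty$. For each $N\ge2$ and $r\in[0,3/2]$ there is a Gibbs measure on $\{-1,1\}^N$, with the discrete metric on $\{-1,1\}$, having the following properties. The constants $L,c>0$ depend only on $k$.*

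*(a) It satisfies (H3), (H4) and (H5) with $b=1/2$. Moreover $\rho\le r$ and $\|A\|_q\le r$ for all $q$.*

*(b) The spectral gap of $P$ is at most $L\,\dfrac\varepsilon N\,e^{-cN(r-1)_+^{1+2\theta}}$.*

*(c) If $r=1$ and $x=(1,\dots,1)$, then for every $\tau\ge0$,*
$$\liminf_{N\to\infty}N^{-1}W_{1,d_{l_1}}\big(P^{\lfloor N\tau\rfloor}(x,\cdot),\mu\big)\ge c(1+\tau)^{-\theta}.$$

**Remark 2.6.** Testing against an eigenfunction shows that an exponential Wasserstein rate valid for all starting points cannot exceed $-\log(1-\mathrm{gap})$. Hence $\gamma$ is optimal apart from a constant factor and the value of $L_0$. The power $\theta$ in $\beta_m$ is also optimal at $r=1$. The case $k=\infty$ shows that Theorem 2.2 needs both the factor $N^2$ and an exponential in $N(\rho-1)_+$. By [6], the Curie–Weiss model attains all three regimes of Corollary 2.3, up to the value of $L$.

For fixed $r<1$ we claim no improvement of the exponent in (2.3), which remains valid with $r=\|A\|_q$.

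**Remark 2.7.** For Ising models, the hypothesis of Corollary 2.3 and that of [5, Theorem 1.3] are not comparable. The latter benefits from cancellations between signs, while the former reaches the critical point of the complete bipartite graph, for example. Where both apply, Corollary 2.3 removes the logarithm.

On a graph of maximum degree $\Delta$ at the tree uniqueness threshold, $\|A\|_2\le1+O(1/\Delta)$. For $\Delta\ge\sqrt N$ we thus obtain $O(N^{3/2})$, in place of $O(N^{2+2/(\Delta-2)}\log N)$ in [5, Theorem 1.2].

**Remark 2.8.** Give $-1,0,1$ the weights $\frac16,\frac23,\frac16$. This is the single-site law at the tricritical point of the mean-field Blume–Capel model, whose regions of rapid and slow mixing were found in [12]. Here
$$\varphi''(h)=\frac13\Big(1-\Big(\frac{\cosh h-1}{\cosh h+2}\Big)^2\Big),$$
so $k=4$. Thus $t_{\rm mix}=O(N^{5/3})$ for all fields and all couplings with $\|(|J_{ij}|)\|_2\le3$.

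An unbounded example is $\pi(d\xi)=e^{-\xi^4}d\xi$, with $k=2$. Its fourth cumulant is negative, and $\varphi''$ is nonincreasing on $[0,\infty)$ by the GHS inequality [9].

## 3 Proofs of the main results

We use the Kantorovich–Rubinstein theorem for lower semi-continuous metrics on Polish spaces [16, Theorem 1.14]: $W_1(\nu_1,\nu_2)$ is the supremum of $\int f\,d(\nu_1-\nu_2)$ over measurable $1$-Lipschitz $f$. It implies that leaving the common part $\nu_1\wedge\nu_2$ on the diagonal, and coupling the remainders optimally, gives an optimal coupling. The two values in this coupling differ with probability $\|\nu_1-\nu_2\|_{TV}$.

The *basic coupling* is that of [17], with this choice of optimal plan. From $(x,y)$, both chains select the same uniform index $i$. Their new $i$-th coordinates are drawn from the above coupling of $\mu_i(\cdot|x)$ and $\mu_i(\cdot|y)$, selected measurably in $(x,y)$.

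For any coupled process $(X_m,Y_m)$, write
$$u_m=\big(\mathbb E\,d(X_m^i,Y_m^i)\big)_{i\le N},\qquad U_m=|u_m|_q .$$

Until the proof of Theorem 2.1 is complete, its hypotheses are in force. The letters $L,c$ denote positive constants that depend only on $k,\kappa,K$ and may change from line to line.

Put $t_*=2(r-1)_+/\kappa\le1$, and call $t\in(0,1]$ *admissible* if $t\ge t_*$. For admissible $t$,
$$(1-\kappa t)\,r\le(1-\kappa t)(1+\kappa t/2)\le1-\kappa t/2,\tag{3.1}$$
and (H3) gives
$$W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))\le(1-\kappa t)\,s_i\quad\text{if }s_i\ge t^\theta.\tag{3.2}$$

**Lemma 3.1.** *For admissible $t$ and $m\ge0$,*
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le e^{-\kappa tm/(2N)}\,\mathcal W_q(\nu_1,\nu_2)+2t^\theta.\tag{3.3}$$
*With $\kappa'=\kappa/(4+4\theta)$ and $t_m=\max\{t_*,(1+\kappa'm/N)^{-1}\}$, we also have*
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le\max\{4,\mathcal W_q(\nu_1,\nu_2)\}\,t_m^\theta.\tag{3.4}$$
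*Finally, (2.3) holds with the present $r$.*

*Proof.* Start the basic coupling from any coupling of $(\nu_1,\nu_2)$. Then
$$u_{m+1}^i=\Big(1-\frac1N\Big)u_m^i+\frac1N\,\mathbb E\,W_{1,d}(\mu_i(\cdot|X_m),\mu_i(\cdot|Y_m)).$$
Bounding the Wasserstein distance by $s_i$, whose expectation is $(Au_m)_i$, gives (2.3).

The same distance is always at most $(1-\kappa t)s_i+\kappa t^{1+\theta}$. This follows from (3.2) when $s_i\ge t^\theta$, and from the bound by $s_i$ otherwise. Taking norms and using (3.1), we get
$$U_{m+1}\le\Big(1-\frac{\kappa t}{2N}\Big)U_m+\frac{\kappa t^{1+\theta}}N.\tag{3.5}$$
Iterating, and minimizing over the initial coupling, gives (3.3).

Since $1/t_{m+1}\le1/t_m+\kappa'/N$, we have
$$(t_{m+1}/t_m)^\theta\ge(1+\kappa't_m/N)^{-\theta}\ge1-\kappa t_m/(4N).$$
Let $B=\max\{4,U_0\}$, so that $U_0\le Bt_0^\theta$. If $U_m\le Bt_m^\theta$, then (3.5) with $t=t_m$ yields
$$U_{m+1}\le Bt_m^\theta\Big(1-\frac{\kappa t_m}{4N}\Big)\le Bt_{m+1}^\theta .$$
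This proves (3.4). ∎

The next lemma turns closeness in $\mathcal W_q$ into overlap.

**Lemma 3.2.** *There is $L_1\ge2/\kappa$, depending only on $k,\kappa,K$, with the following property. Let $t$ be admissible and $T=\lceil L_1N(t^{-1}+\log N)\rceil$. If $\mathcal W_q(\nu_1,\nu_2)\le v$ with $0<v\le8$, then*
$$1-\|\nu_1P^T-\nu_2P^T\|_{TV}\ge\tfrac14\exp\{-4-48KNt^{1+\theta}v\}.$$

*Proof. Step 1: a schedule.* Let $\alpha=1/(2+2\theta)$ and define
$$g_0=1,\qquad \tau_m=\min\{1,\,t g_m^{-\alpha}\},\qquad g_{m+1}=\Big(1-\frac{\kappa\tau_m}{2N}\Big)g_m.$$
The $\tau_m$ are admissible and nondecreasing. As long as $\tau_m<1$, the inequality $(1-z)^\alpha\le1-\alpha z$ gives
$$g_{m+1}^\alpha\le g_m^\alpha-\frac{\alpha\kappa t}{2N}.$$
Hence $\tau_m=1$ for $m\ge2N/(\alpha\kappa t)$. From then on, $g_m$ is multiplied by $1-\kappa/(2N)$ at each step. Setting $n=\lceil N\log(4N)\rceil$, we can therefore choose $m_1\le LN(t^{-1}+\log N)$ with
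$$24\sqrt K\,n\,g_{m_1}\le\tfrac14.\tag{3.6}$$
Take $L_1$ large enough that $T\ge m_1+n$.

*Step 2: a modified coupling.* Choose a coupling $(X_0,Y_0)$ of $(\nu_1,\nu_2)$ with $U_0\le2v$. At a time $m<m_1$, given $(X_m,Y_m)=(x,y)$, select a uniform index $i$.

- If $s_i(x,y)\ge\tau_m^\theta$, update coordinate $i$ as in the basic coupling.
- If $s_i(x,y)<\tau_m^\theta$, do so with probability $1-\kappa\tau_m$. With the remaining probability, draw one value from $\mu_i(\cdot|x)$ and give it to both chains.

From time $m_1$ on, use the basic coupling. The process $X$ is an exact Gibbs sampler, while $Y$ in general is not.

In both cases above, the expected new distance at $i$ is at most $(1-\kappa\tau_m)s_i$. So (3.1) gives $U_m\le2vg_m$ for $m\le m_1$. Since $r\le3/2$,
$$\frac1N\sum_i\mathbb E\,s_i(X_m,Y_m)=|Au_m|_1\le|Au_m|_q\le3vg_m,\qquad m\le m_1.\tag{3.7}$$

*Step 3: the processes meet.* Call a step after time $m_1$ a failure if the two new values differ. By (H4),
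$$\|\mu_i(\cdot|x)-\mu_i(\cdot|y)\|_{TV}\le\sqrt K s_i;$$
for $s_i>1$ this bound is trivial.

Until the first failure, no coordinate distance exceeds its value at time $m_1$. By (3.7) and (3.6), a failure occurs during the next $n$ steps with probability at most $3\sqrt K\,nvg_{m_1}\le1/4$. Some index is missed during these steps with probability at most $Ne^{-n/N}\le1/4$. Therefore
$$\mathbb P(X_T=Y_T)\ge\tfrac12.\tag{3.8}$$

*Step 4: the entropy cost.* Let $H$ denote relative entropy and let $\lambda_m$ be the law of $Y_m$. Let $Q_m(x,y;\cdot)$ be the law of $Y_{m+1}$ given $(X_m,Y_m)=(x,y)$. We claim that
$$H(\lambda_{m+1}|\nu_2P^{m+1})\le H(\lambda_m|\nu_2P^m)+h_m,\qquad h_m=\mathbb E\,H\big(Q_m(X_m,Y_m;\cdot)\,\big|\,P(Y_m,\cdot)\big).$$
To see this, compare the law of $(Y_m,Y_{m+1})$ with $\nu_2P^m(dy)P(y,dy')$. By data processing and the chain rule, the left side is at most
$$H(\lambda_m|\nu_2P^m)+\mathbb E\,H\big(\mathrm{Law}(Y_{m+1}|Y_m)\,\big|\,P(Y_m,\cdot)\big).$$
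The last term is at most $h_m$ by convexity.

For $m\ge m_1$ we have $h_m=0$. For $m<m_1$, the law of the new coordinate of $Y$ differs from $\mu_i(\cdot|y)$ only if $s_i<\tau_m^\theta\le1$. It then equals
$$(1-\kappa\tau_m)\,\mu_i(\cdot|y)+\kappa\tau_m\,\mu_i(\cdot|x).$$
By $H\le\chi^2$ and (H4), its entropy relative to $\mu_i(\cdot|y)$ is at most
$$K\kappa^2\tau_m^2s_i^2\le K\kappa^2\tau_m^{2+\theta}s_i.$$
We average over $i$, using joint convexity of $H$ and (3.7). Since $\kappa\tau_mg_m=2N(g_m-g_{m+1})$ and $\tau_m^{1+\theta}\le t^{1+\theta}g_m^{-1/2}$, this gives
$$h_m\le3K\kappa^2v\,\tau_m^{2+\theta}g_m\le6KNt^{1+\theta}v\,\frac{g_m-g_{m+1}}{\sqrt{g_m}}.$$
The fractions sum to at most $\int_0^1z^{-1/2}dz=2$. Hence
$$H(\lambda_T|\nu_2P^T)\le h_*:=12KNt^{1+\theta}v.$$

*Step 5: the overlap.* Let $f=d\lambda_T/d(\nu_2P^T)$. As $f\log f\ge-1$, we have $\int(\log f)_+\,d\lambda_T\le h_*+1$. So the set $G=\{\log f\le4(h_*+1)\}$ satisfies $\lambda_T(G^c)\le1/4$.

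By (3.8), the measure $\nu_1P^T\wedge\lambda_T$ has mass at least $1/2$, and hence gives $G$ mass at least $1/4$. On $G$ we have $\nu_2P^T\ge e^{-4(h_*+1)}\lambda_T$. Thus $\nu_1P^T\wedge\nu_2P^T$ has mass at least $\frac14e^{-4(h_*+1)}$. ∎

To iterate this estimate, we need to know that $\mathcal W_q$ behaves like a norm.

**Lemma 3.3.** *If $\nu_1-\nu_2=a(\nu_1'-\nu_2')$ with $a\ge0$, then $\mathcal W_q(\nu_1,\nu_2)=a\,\mathcal W_q(\nu_1',\nu_2')$.*

*Proof.* The vectors $(\mathbb E\,d(X^i,Y^i))_i$ arising from couplings form a bounded convex set $\mathcal U\subset[0,\infty)^N$. The set $\mathcal V=\{w\ge0:|w|_{q'}\le1\}$ is compact and convex. By the minimax theorem,
$$N\,\mathcal W_q(\nu_1,\nu_2)=\inf_{u\in\mathcal U}\sup_{w\in\mathcal V}w\cdot u=\sup_{w\in\mathcal V}\inf_{u\in\mathcal U}w\cdot u.$$
The last infimum is continuous in $w$, so we may restrict to $w$ with positive entries. It is then the Wasserstein distance for the metric $\sum_iw_i\,d(x^i,y^i)$. By duality, this distance is a positively homogeneous function of $\nu_1-\nu_2$. ∎

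**Lemma 3.4.** *Let $t,T$ be as in Lemma 3.2, and put $p=\frac14\exp\{-4-384KNt^{1+2\theta}\}$. For all $m\ge0$,*
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le2\max\{\mathcal W_q(\nu_1,\nu_2),\,8t^\theta\}\,e^{-pm/T}.$$

*Proof.* By Lemma 3.3 we may replace $\nu_1$ by a mixture of $\nu_1$ and $\nu_2$, and so assume $\mathcal W_q(\nu_1,\nu_2)\le8t^\theta$. Since $L_1\ge2/\kappa$, (3.3) gives
$$\mathcal W_q(\nu_1P^T,\nu_2P^T)\le6t^\theta.$$

By Lemma 3.2 with $v=8t^\theta$, these two measures have a common part of mass $p\le1/4$. Removing it and normalizing, we obtain probability measures $\nu_1',\nu_2'$ with
$$(\nu_1-\nu_2)P^T=(1-p)(\nu_1'-\nu_2').$$
Lemma 3.3 shows that $\mathcal W_q(\nu_1',\nu_2')\le6t^\theta/(1-p)\le8t^\theta$, so the step can be repeated.

Write $m=jT+l$ with $0\le l<T$, and apply (3.3) to the last $l$ steps. This gives
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le10t^\theta(1-p)^j\le16t^\theta(1-p)^{j+1}\le16t^\theta e^{-pm/T}.\qquad∎$$

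**Proof of Theorem 2.1.** Put
$$\omega=N^{-1/(1+2\theta)},\qquad \Lambda=N\varepsilon^{1+2\theta}\ge1,\qquad t=\max\{t_*,\varepsilon/2\}.$$
Since $\varepsilon\le2$, this $t$ is admissible, and $\varepsilon/2\le t\le2\varepsilon/\kappa$. From $\log N=\log\Lambda+(1+2\theta)\log(1/\varepsilon)$, the quantities in Lemma 3.4 satisfy
$$T\le LN\varepsilon^{-1}\log(2\Lambda),\qquad p\ge ce^{-L\Lambda}.\tag{3.9}$$
If $r>1-\omega$, then $\varepsilon\le(r-1)_++2\omega$, so $\Lambda\le L(1+N(r-1)_+^{1+2\theta})$. We can therefore fix $L_0$ so that
$$p/T\ge c\gamma\quad\text{whenever }r>1-\omega.\tag{3.10}$$

(a) By Lemma 3.3 and the Jordan decomposition of $\nu_1-\nu_2$, we may assume $\|\nu_1-\nu_2\|_{TV}=1$. Let $B=1+\mathcal W_q(\nu_1,\nu_2)$. By (3.4), the distance after $\lfloor m/2\rfloor$ steps is at most $LB\beta_m$.

If $r\le1-\omega$, then $1-r\ge\varepsilon/2$. By (2.3) the remaining steps contribute a factor $e^{-\varepsilon m/(4N)}$, as required.

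If $r>1-\omega$, apply Lemma 3.4 and (3.10) to the remaining steps:
$$\mathcal W_q(\nu_1P^m,\nu_2P^m)\le L(B\beta_m+\varepsilon^\theta)\,e^{-c\gamma m}.$$
It remains to absorb $\varepsilon^\theta$. When $r\ge1+\omega$, we have $\varepsilon\le2(r-1)$, so $\varepsilon^\theta\le L\beta_m$. When $|r-1|<\omega$, we have $\gamma\ge e^{-L_0}\varepsilon/N$. Then $(\varepsilon+\varepsilon m/N)^\theta e^{-c\gamma m/2}$ is bounded, so $\varepsilon^\theta e^{-c\gamma m/2}\le L\beta_m$. This proves (a).

(b) Take $\nu_1=\nu$ and $\nu_2=\mu$ in (a), and use (2.2).

(c) Here $L$ may also depend on $D$. By (3.4) followed by (3.3), after at most $LN/\varepsilon$ steps the laws started from any two points are at $\mathcal W_q$-distance at most $3t^\theta$.

If $r>1-\omega$, then after $T$ further steps they have overlap at least $p$, by Lemma 3.2. The quantity $\sup_{x,y}\|P^m(x,\cdot)-P^m(y,\cdot)\|_{TV}$ is submultiplicative in $m$ and bounds the distance to $\mu$. Since $N/\varepsilon\le LT$, we get $t_{\rm mix}\le LT/p\le L/\gamma$.

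If $r\le1-\omega$, first run $\lceil2N\varepsilon^{-1}\log\Lambda\rceil$ additional steps. By (2.3) the distance falls to at most $v=3t^\theta/\Lambda$, and $Nt^{1+\theta}v\le L$. Lemma 3.2 now gives overlap at least $c$ after $T$ further steps. By (3.9), $t_{\rm mix}\le LN\varepsilon^{-1}\log(2\Lambda)$. ∎

For Theorem 2.2 we use the supermartingale method of [3, 4] with a weighted distance, as in [8]. The weights can be very uneven. Inequality (3.12) below makes the final estimate independent of them.

**Lemma 3.5.** *Under the hypotheses of Theorem 2.2, the meeting time $\zeta$ of the basic coupling satisfies $\mathbb E\zeta\le T_0$ from every initial pair.*

*Proof.* Fix $r>\max\{\rho,1\}$. The row vector $w=\mathbf 1\sum_{n\ge0}(C/r)^n$ has positive entries and satisfies $wC\le rw$. Relabel the coordinates so that $w_1\le\dots\le w_N$.

For a pair $(x,y)$ write $d_i=d(x^i,y^i)$ and $Z=\sum_iw_id_i$. Then $0\le Z\le Z_*:=D\sum_iw_i$.

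For $0<\tau\le DN$ set
$$w(\tau)=w_{\lceil\tau/D\rceil},\qquad S(\tau)=\int_0^\tau w,\qquad R(\tau)=\int_0^\tau w^2.$$
The function $Q=R\circ S^{-1}$ is increasing and convex on $[0,Z_*]$, with $Q(0)=0$. Among numbers $z_i\in[0,Dw_i]$ with sum $Z$, the sum $\sum_iw_iz_i$ is smallest when the lowest indices are filled first, and it then equals $Q(Z)$. Taking $z_i=w_id_i$ and using $d_i^2\ge d_i$, we get $\sum_iw_i^2d_i^2\ge Q(Z)$.

Let $Z'$ be the weighted distance after one step. By (H5), the selected coordinates become equal with probability at least $b$. Together with (2.1), this gives
$$\mathbb E(Z'-Z)\le\frac{(r-1)Z}N,\qquad \mathbb E(Z-Z')_+^2\ge\frac{b\,Q(Z)}N.\tag{3.11}$$

Next we show that
$$I:=\int_0^{Z_*}\frac{z\,dz}{Q(z)}\le2DN.\tag{3.12}$$
With $a=Sw/R$, a change of variables gives $I=\int_0^{DN}a(\tau)\,d\tau$. Also $(S^2/R)'=2a-a^2$ almost everywhere, while $S^2/R$ is nonnegative and tends to $0$ at $0$. Hence $\int a^2\le2I$. The Cauchy–Schwarz inequality gives $I^2\le2DN\,I$, which is (3.12).

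Let $\eta=2(r-1)/b$ and define
$$G(z)=\int_z^{Z_*}\frac1{Q(y)}\exp\Big\{\eta\int_z^y\frac{u\,du}{Q(u)}\Big\}dy,\qquad F(z)=\int_0^zG.$$
Fubini's theorem gives $0\le F\le Ie^{\eta I}$. For $z>0$,
$$-F''(z)=\frac{1+\eta zG(z)}{Q(z)}>0.$$
This function is nonincreasing, because $1/Q$, $z/Q(z)$ and $G$ are nonnegative and nonincreasing. For $Z>0$, Taylor's formula therefore yields
$$F(Z')\le F(Z)+G(Z)(Z'-Z)+\tfrac12F''(Z)(Z-Z')_+^2.$$
By (3.11),
$$\mathbb EF(Z')-F(Z)\le\frac1N\Big[(r-1)ZG(Z)-\frac b2\big(1+\eta ZG(Z)\big)\Big]=-\frac b{2N}.$$
Summing over the steps before $\zeta$, we obtain
$$\mathbb E\zeta\le\frac{2N}b\,Ie^{\eta I}\le\frac{4DN^2}{b}\,e^{4DN(r-1)/b}.$$
Now let $r\downarrow\max\{\rho,1\}$. ∎

**Proof of Theorem 2.2.** By Lemma 3.5, $\mathbb P(\zeta>\lceil eT_0\rceil)\le1/e$ from every initial pair. Since $\lceil eT_0\rceil\le3T_0$, the Markov property gives $\mathbb P(\zeta>m)\le e^{1-m/(3T_0)}$. The chains agree after time $\zeta$, which proves (a). Part (b) follows from $\mu P=\mu$ and $d_{l_1}\le DN$. ∎

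**Proof of Corollary 2.3.** Fix $i,x,y$, and let $s=s_i(x,y)$ and $f=d\mu_i(\cdot|x)/d\mu_i(\cdot|y)$. Changing the coordinates of $x$ to those of $y$ one at a time shows that $\log f$ has oscillation at most $4s$. We may assume $s>0$.

Thus $f$ has mean one under $\mu_i(\cdot|y)$ and takes values in an interval $[a,a\Gamma]\ni1$, with $\Gamma=e^{4s}$. Bounding convex functions of $f$ by their chords, and then maximizing over $a$, gives
$$\mathbb E(f-1)_+\le\frac{(a\Gamma-1)(1-a)}{a(\Gamma-1)}\le\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}=\tanh s,$$
$$\mathbb E(f-1)^2\le(a\Gamma-1)(1-a)\le\frac{(\Gamma-1)^2}{4\Gamma}=\sinh^2(2s).$$
The first expectation is the distance $W_{1,d}$ in (H3).

For $s\le1$ we have $\tanh s\le s-s^3/3+2s^5/15\le s-s^3/5$ and $\sinh^2(2s)\le14s^2$. For $s\ge1$ we have $\tanh s\le s\tanh1\le4s/5$. This proves (H3) and (H4). As $A$ is symmetric with nonnegative entries, $\|A\|_2$ is its largest eigenvalue. The three bounds are Theorem 2.1(c) with $\theta=1/2$. ∎

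**Proof of Corollary 2.4.** Write $\pi_h(d\xi)=e^{h\xi-\varphi(h)}\pi(d\xi)$ and $s=s_i(x,y)$. The two conditional distributions are $\pi_h$ and $\pi_{h'}$ for some $h,h'$ with $|h-h'|\le s/\sigma^2$. They are stochastically ordered, so their Wasserstein distance is $|\varphi'(h)-\varphi'(h')|$.

The assumed bound on $\varphi''$ is nonnegative, even and nonincreasing in $|h|$. Its integral over an interval of length at most $s/\sigma^2$ is therefore at most its integral over $[-s/(2\sigma^2),s/(2\sigma^2)]$. On half of this interval the absolute value of the argument is at least $s/(4\sigma^2)$. Hence
$$W_{1,d}(\pi_h,\pi_{h'})\le s\Big(1-\frac{\kappa_0}2\Big(\frac s{4\sigma^2}\wedge1\Big)^k\Big),$$
which implies (H3). Moreover,
$$1+\chi^2(\pi_h|\pi_{h'})=e^{\varphi(2h-h')-2\varphi(h)+\varphi(h')}\le e^{s^2/\sigma^2},$$
so (H4) holds with $K=e^{1/\sigma^2}$. ∎

**Proof of Proposition 2.5.** Let $\psi(z)=\int_0^z(1-|2y|^k)_+\,dy$. For $k=\infty$ this means the truncation of $z$ to $[-\frac12,\frac12]$. Let $M(x)=\sum_ix^i$, and define $\mu(x)\propto w(M(x))$ by
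$$\frac{w(j+1)}{w(j-1)}=\frac{1+\psi(rj/(N+1))}{1-\psi(rj/(N+1))},\qquad j=-N+1,-N+3,\dots,N-1.$$
Then $\mu$ is invariant under $x\mapsto-x$, and $\mu_i(\cdot|x)$ has mean $\psi\big(r(M(x)-x^i)/(N+1)\big)$.

(a) Take $a_{ij}=r/(N+1)$, so that $\|A\|_q\le r$. Since $\psi'$ is even and nonincreasing on $[0,\infty)$, we have $|\psi(z)-\psi(z')|\le2\psi(|z-z'|/2)$. Hence
$$\|\mu_i(\cdot|x)-\mu_i(\cdot|y)\|_{TV}\le\psi(s_i)\le s_i\big(1-\kappa(s_i\wedge1)^k\big).$$
This gives (H3). It also gives $c_{ij}\le a_{ij}$, and so $\rho\le r$. All conditional probabilities lie in $[\frac14,\frac34]$, which gives (H5) and $\chi^2\le\frac{16}3s_i^2$.

(b) The gap is at most one, so we may assume that $N$ is large. Let $p$ be the probability mass function of $M$. For $z=j/(N+1)$,
$$\log\frac{p(j+1)}{p(j-1)}=2\operatorname{artanh}\psi(rz)-2\operatorname{artanh}z=:\Phi(z).$$
For $0\le z\le1/4$, the mean value theorem shows that $\Phi(z)$ is a factor in $[2,3]$ times
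$$\psi(rz)-z=(r-1)z-\frac{2^k(rz)^{k+1}}{k+1}.\tag{3.13}$$
The last term is absent if $k=\infty$.

Put $\ell=\frac18\sqrt{N/\varepsilon}$. If $0\le j\le2\ell$, then $z\le\frac14\min\{1,\varepsilon^\theta\}$, so $|\Phi(z)|\le L\varepsilon z$. Summing over $j$ shows that $p$ varies by at most a constant factor among the possible values of $M$ in $[-2\ell,2\ell]$. Hence $\mu(|M|\ge\ell)\ge c$.

The truncation of $M$ to $[-\ell,\ell]$ thus has mean zero and variance at least $c\ell^2$. Its Dirichlet form is at most $2\mu(|M|\le\ell+2)$. It follows that
$$\mathrm{gap}\le L\,\frac\varepsilon N\,\mu(|M|\le\ell+2).$$
This proves (b) unless $\Lambda_+=N(r-1)_+^{1+2\theta}$ exceeds a large constant.

In the remaining case let $\ell'=c_1N(r-1)^\theta$. By (3.13), we can choose $c_1\le1/4$, depending only on $k$, so that $\Phi(z)\ge(r-1)z$ on $[0,\ell'/N]$. Since $\ell'/\ell\ge8c_1\sqrt{\Lambda_+}$, we may assume $\ell+2\le\ell'/4$. Choose an even integer $h\in[\ell'/2,3\ell'/4]$. For every possible value $j\in[0,\ell+2]$ of $M$,
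$$\log\frac{p(j+h)}{p(j)}\ge\frac{(r-1)h^2}{4(N+1)}\ge c\Lambda_+.$$
Summing over $j$ and using symmetry gives $\mu(|M|\le\ell+2)\le2e^{-c\Lambda_+}$, which completes (b).

(c) The process $Z_m=M(X_m)/N$ has increments of size at most $2/N$ and conditional drift $(\psi(Z_m)-Z_m)/N+O(N^{-2})$. By Doob's inequality and Gronwall's lemma, $Z_{\lfloor N\tau\rfloor}$ converges in probability to $z(\tau)$, where
$$z'=\psi(z)-z,\qquad z(0)=1.$$
For finite $k$ we have $z'\ge-2^kz^{k+1}$, so $z(\tau)\ge(1+k2^k\tau)^{-1/k}$. For $k=\infty$ we have $z(\tau)\ge1/2$. Finally, $M$ is $2$-Lipschitz and $\mu(M)=0$, so
$$N^{-1}W_{1,d_{l_1}}(P^m(x,\cdot),\mu)\ge\tfrac12\,\mathbb EZ_m.\qquad∎$$
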